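# Lipschitz and sharp Hölder estimates for trajectories of time-measurable differential inclusions with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $\dot x\in F(t,x)$, with $F$ bounded, measurable in $t$ and Lipschitz in $x$, under a constraint $x(t)\in\Omega$ and the classical inward pointing condition. An explicit number $\beta^*\in\,]0,1]$, determined by the normal speeds at the boundary, governs the $W^{1,1}$ distance to neighboring interior trajectories. If $\Omega$ is defined by finitely many $\mathcal C^{1,\alpha}$ inequalities, moving the initial point of a given feasible trajectory by $\varepsilon$ within $\Omega$ costs $\mathcal O(\varepsilon^{\min\{1,\alpha+\beta\}})$, for every $\beta<\beta^*$. For $\alpha=1$ this replaces the Hölder estimate of Facchi and Hoehener by a Lipschitz estimate. If $\Omega$ is convex, or is defined by a compact family of $\mathcal C^1$ inequalities, a constraint violation of size $\varepsilon$ can be removed at cost $\mathcal O(\varepsilon^\beta)$, uniformly for bounded initial points. The thresholds $\min\{1,\alpha+\beta^*\}$ and $\beta^*$ cannot be raised uniformly in the dimension. We also obtain neighboring trajectories, without a rate, for semismooth constraints, which allow reentrant corners.

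**Mathematics Subject Classification.** 34A60, 34H05, 49J52, 93C15.

**Keywords.** Differential inclusion, State constraints, Neighboring feasible trajectories, Sharp exponent, Value function.

## 1. Introduction

This paper is concerned with the differential inclusion

$$\dot x\in F(t,x),\tag{DI}$$

where $F$ is bounded, Lipschitz in $x$ and only measurable in $t$, subject to the state constraint

$$x(t)\in\Omega\doteq\{x\in\mathbb R^n\mid \phi(x)\ge0\}.\tag{1.1}$$

Here $\phi$ is locally Lipschitz. Absolutely continuous solutions of (DI) are called *$F$-trajectories*, and those that satisfy (1.1) at all times are *feasible*. A feasible trajectory on $[t_0,t_1]$ is *strictly feasible* if $\phi(x(t))>0$, and hence $x(t)\in\operatorname{Int}\Omega$, for all $t\in\,]t_0,t_1]$.

Following Facchi and Hoehener [13], we distinguish two questions.

**Q:** Let $x^*$ be a feasible trajectory, and let $x_0\in\Omega$ satisfy $|x_0-x^*(0)|\le\varepsilon$. How close to $x^*$ can a strictly feasible trajectory starting at $x_0$ be?

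**Q′:** What is the answer if $x^*$ may itself leave $\Omega$ by a distance $\varepsilon$, and the estimate has to be uniform in $x^*$?

For a smooth boundary and under Soner's inward pointing condition [21], the distance is $\mathcal O(\varepsilon)$; see Frankowska and Rampazzo [16]. At corners, linear estimates can fail [3, 4]. For autonomous $F$ and compact convex $\Omega$, Bressan and Facchi [11] proved the sharp $W^{1,1}$ bound $\mathcal O(\varepsilon|\ln\varepsilon|)$. Linear $\mathbf L^\infty$ estimates hold on general closed sets if $F$ is absolutely continuous from the left, or of bounded variation, in time [6, 8]; see also [9] for moving constraints.

Less is known when the time dependence is only measurable. Linear estimates are available under a stronger inward pointing condition [14, 15], and Bettiol and Facchi [5] obtained them for trajectories that start away from the corners. With the classical condition and arbitrary initial points, the counterexamples in [6, 7] show that no Hölder exponent is valid for all data in **Q′**. The result closest to ours is [13, Theorem 3.1]. It assumes that $\Omega$ is compact and is defined by finitely many $\mathcal C^{1,1}$ inequalities with linearly independent active gradients. It answers **Q** with $\|x-x^*\|_{\mathbf L^\infty}\le K\varepsilon^\gamma$, for every $\gamma<1$ and for $\varepsilon$ below a threshold depending on $x^*$ and $\gamma$.

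To describe our results, measure normal speeds at the boundary by the generalized gradients of $\phi$. Suppose that some velocity in $\operatorname{co}F$ points inward at speed at least $\rho$, and that all velocities have inward speed at most $a$ and outward speed at most $b$ (assumption (A5) below). Set

$$\beta^*\doteq\frac{\ln(1+\rho/b)}{\ln(1+a/b)}.\tag{1.2}$$

In the first part of the paper we prove the following, in the $W^{1,1}$ norm and without convexity of $F$.

1. If $\phi$ is the minimum of finitely many $\mathcal C^{1,\alpha}$ functions, the distance in **Q** is $\mathcal O(\varepsilon^{\min\{1,\alpha+\beta\}})$ for every $\beta<\beta^*$. The constant depends on $x^*$ only through $x^*(0)$, in an explicit way. In particular, **under the hypotheses of [13] the estimate is linear**.
2. If $\phi$ is concave, or is the minimum of a compact family of $\mathcal C^1$ functions, the distance in **Q′** is $\mathcal O(\varepsilon^\beta)$ for every $\beta<\beta^*$, uniformly for bounded initial points. For such sets, therefore, the obstruction to Hölder estimates concerns only exponents chosen independently of the data.
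3. If $\phi$ is merely semismooth, for instance piecewise $\mathcal C^1$ or semialgebraic, the distance in **Q′** still tends to zero with $\varepsilon$, uniformly for bounded initial points.

As in [13], we mix the reference velocity with an inward one and then apply Filippov's theorem. The new ingredient is an estimate that is *linear* in the weighted violation $\sup_t t^{\beta-1}\max\{0,-\phi(x^*(t))\}$. It is obtained with a mixing weight that decays like $t^{-\beta}$, and it can be iterated on overlapping intervals with no loss in the exponent.

In the second part we show that the thresholds $\min\{1,\alpha+\beta^*\}$ and $\beta^*$ are the best ones that do not depend on the dimension, and we apply the estimates to the value function. We do not settle the endpoint $\beta=\beta^*$, the best exponent in a fixed dimension, or the rate in statement 3.

Section 2 collects the tools. The estimates are stated and proved in Sect. 3, and their optimality in Sect. 4. Section 5 treats the value function.

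## 2. Preliminaries

### 2.1. Notation and a star-shapedness inequality

We write $B(x,r)$ for the closed ball and $\operatorname{co}$ for the convex hull. We use the norm

$$\|x\|_{W^{1,1}([t_0,t_1])}\doteq|x(t_0)|+\int_{t_0}^{t_1}|\dot x(t)|\,dt,$$

which dominates the $\mathbf L^\infty$ norm. The interval is omitted when it is the whole domain.

Clarke's generalized gradient $\partial\phi$ is upper semicontinuous and has nonempty compact convex values. By Lebourg's mean value theorem, $\phi(x')-\phi(x)=\langle p,x'-x\rangle$ for some generalized gradient $p$ at a point of the segment $[x,x']$. See [12, Chapter 2] for these facts and for the calculus rules used below.

Besides the inward pointing condition, the main construction needs only the following inequality, for a point $z$ and numbers $\eta,r>0$:

$$\phi\big((1-\mu)x+\mu z\big)\ge(1-\mu)\phi(x)+\mu\phi(z)-\eta\mu|x-z|\quad\text{for all }x\in B(z,r),\ \mu\in[0,1].\tag{2.1}$$

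Inequalities of this type, written for $-\phi$, define approximately convex [18] and approximately star-shaped [19] functions.

**Proposition 2.1.** *Let $\eta>0$.*

*(i) Suppose that $\phi$ is concave, or that $\phi=\min_{s\in S}\phi_s$, where $S$ is a compact metric space and $(s,x)\mapsto(\phi_s(x),\nabla\phi_s(x))$ is continuous. Then, for every compact set $Z$, there is $r>0$ such that (2.1) holds at all $z\in Z$.*

*(ii) Suppose that*

$$\sup_{p\in\partial\phi(x)}\big|\phi(x)-\phi(z)-\langle p,x-z\rangle\big|=o(|x-z|)\quad\text{as }x\to z.\tag{2.2}$$

*Then (2.1) holds at $z$ for some $r>0$.*

*Proof.* (i) The concave case is immediate. In the other case put $w=(1-\mu)x+\mu z$. By the mean value theorem there are $w_1,w_2\in[x,z]$ with

$$\phi_s(w)-(1-\mu)\phi_s(x)-\mu\phi_s(z)=\mu(1-\mu)\langle\nabla\phi_s(w_1)-\nabla\phi_s(w_2),z-x\rangle .$$

For small $r$ this is at least $-\eta\mu|x-z|$, uniformly in $s\in S$ and $z\in Z$. Now use $\phi_s\ge\phi$ at $x$ and $z$, and minimize over $s$.

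(ii) Choose $r$ so that the left side of (2.2) is at most $\eta|x-z|$ on $B(z,r)$. For $x$ in this ball let $f(s)=\phi(z+s(x-z))-\phi(z)$. For a.e. $s\in\,]0,1]$ we have $f'(s)=\langle p,x-z\rangle$ with $p\in\partial\phi(z+s(x-z))$. Hence $(f(s)/s)'\le\eta|x-z|/s$. Integration over $[s,1]$ gives

$$f(s)\ge sf(1)-\eta|x-z|\,s\ln(1/s)\ge sf(1)-\eta(1-s)|x-z|.$$

This is (2.1) with $\mu=1-s$. The case $\mu=1$ is trivial. $\square$

Property (2.2) holds for functions that are semismooth in the sense of Mifflin [17]. In particular it holds for finite max–min combinations of $\mathcal C^1$ functions and, by a theorem of Bolte, Daniilidis and Lewis [10], for all locally Lipschitz semialgebraic functions.

### 2.2. Some elements of the theory of differential inclusions

Throughout, $F:[0,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ satisfies the following assumptions, with $L,M>0$.

- **(A1)** $F$ has nonempty closed values.
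- **(A2)** $F(\cdot,x)$ is measurable for each $x$.
- **(A3)** $F(t,\cdot)$ is $L$-Lipschitz for each $t$.
- **(A4)** $F(t,x)\subset B(0,M)$ for all $(t,x)$.

An exceptional null set of times can be allowed in all our assumptions, since redefining $F$ on it does not change the trajectories.

We use Filippov's theorem in the following form [1, Theorem 10.4.1].

**Theorem 2.2.** *Let $w:[t_0,t_1]\to\mathbb R^n$ be absolutely continuous and let $x_0\in\mathbb R^n$. There is an $F$-trajectory $x$ with $x(t_0)=x_0$ such that, for all $t\in[t_0,t_1]$,*

$$\|x-w\|_{W^{1,1}([t_0,t])}\le e^{L(t-t_0)}\Big(|x_0-w(t_0)|+\int_{t_0}^t\operatorname{dist}\big(\dot w(s),F(s,w(s))\big)\,ds\Big).$$

Consequently, if $y$ is an $F$-trajectory on $[t_0,T]$, every $F$-trajectory $x$ on $[t_0,t_1]$ extends to an $F$-trajectory on $[t_0,T]$ with

$$\|x-y\|_{W^{1,1}([t_0,T])}\le e^{LT}\|x-y\|_{W^{1,1}([t_0,t_1])}.\tag{2.3}$$

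The next lemma is a weighted form of the usual relaxation argument. Set $C_0\doteq4MLe^L$.

**Lemma 2.3.** *Let $y$ be an $F$-trajectory on $[0,\tau]$, with $\tau\le1$. Let $v(t)\in\operatorname{co}F(t,y(t))$ and $\lambda(t)\in\,]0,1]$ be measurable, and define*

$$\Lambda(t)\doteq\int_0^t\lambda\,ds,\qquad\bar y(t)\doteq y(t)+\int_0^t\lambda\,(v-\dot y)\,ds.\tag{2.4}$$

*For every $\sigma\in\,]0,1]$ there is an $F$-trajectory $x$ with $x(0)=y(0)$ and*

$$|x(t)-\bar y(t)|\le(4M\sigma+C_0t)\Lambda(t)\ \text{ on }[0,\tau],\qquad\|x-y\|_{W^{1,1}}\le(2M+C_0)\Lambda(\tau).$$

*Proof.* Define $\tau=s_0>s_1>\dots\to0$ by $\Lambda(s_k)=(1+\sigma)^{-k}\Lambda(\tau)$. The map

$$G(t)\doteq\{(0,0)\}\cup\Big(\big(F(t,y(t))-\dot y(t)\big)\times\{1\}\Big)$$

is measurable, bounded and closed valued, and $(\lambda(v-\dot y),\lambda)$ is a selection of $\operatorname{co}G$. By Aumann's theorem [2], $G$ and $\operatorname{co}G$ have the same set-valued integral over any interval. So there is a measurable selection $(g,\chi)$ of $G$ having the same integral as $(\lambda(v-\dot y),\lambda)$ over each $]s_{k+1},s_k]$.

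Let $w(t)=y(t)+\int_0^tg\,ds$. Then $\dot w(t)\in F(t,y(t))$ and $|g|\le2M\chi$ a.e. Moreover $\int_0^{s_k}\chi\,ds=\Lambda(s_k)$ and $w(s_k)=\bar y(s_k)$. For $t\in\,]s_{k+1},s_k]$ it follows that

$$|w(t)-y(t)|\le2M\Lambda(s_k)\le4M\Lambda(t),$$

$$|w(t)-\bar y(t)|\le4M\big(\Lambda(s_k)-\Lambda(s_{k+1})\big)\le4M\sigma\Lambda(t).$$

Also $\|w-y\|_{W^{1,1}}\le2M\Lambda(\tau)$. Since $\operatorname{dist}(\dot w(t),F(t,w(t)))\le4ML\Lambda(t)$, Theorem 2.2 gives an $F$-trajectory $x$ from $y(0)$ with $\|x-w\|_{W^{1,1}([0,t])}\le C_0t\Lambda(t)$ for all $t$. Both estimates follow. $\square$

## 3. Neighboring feasible trajectories theorems

We consider three assumptions on the locally Lipschitz function $\phi$.

- **(SC1)** For every $z$ with $\phi(z)=0$ and every $\eta>0$, there is $r>0$ such that (2.1) holds.
- **(SC2)** For every compact $Z\subset\Omega$ and every $\eta>0$, there is $r>0$ such that (2.1) holds at all $z\in Z$.
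- **(SC3)** $\phi=\min\{\phi_1,\dots,\phi_N\}$, where $\phi_i\in\mathcal C^{1,\alpha}_{loc}(\mathbb R^n)$ and $0<\alpha\le1$.

By Proposition 2.1, (SC3) implies (SC2), which in turn implies (SC1). Under (SC3) we set, for $z\in\Omega$,

$$\kappa(z)\doteq\min\big(\{1\}\cup\{\phi_i(z)\mid\phi_i(z)>0\}\big)>0 .$$

The inward pointing condition takes the following form.

- **(A5)** There are $a\ge\rho>0$ and $b>0$ such that, for all $t\in[0,T]$ and all $z$ with $\phi(z)=0$,

$$\max_{v\in\operatorname{co}F(t,z)}\ \min_{p\in\partial\phi(z)}\langle p,v\rangle\ge\rho,\qquad -b\le\langle p,v\rangle\le a\quad\text{for all }p\in\partial\phi(z),\ v\in F(t,z).$$

For compact $\Omega$ the second requirement only names two constants, which exist by (A4). The number $\beta^*\in\,]0,1]$ is given by (1.2).

Our answer to **Q** is the following.

**Theorem 3.1.** *Assume (SC3) and (A1)–(A5), and let $R>0$ and $0<\beta<\beta^*$. There is $K>0$ with the following property. Let $t_0\in[0,T[$, let $x^*$ be a feasible $F$-trajectory on $[t_0,T]$, and let $x_0\in\Omega$. Suppose that $x_0,x^*(t_0)\in B(0,R)$ and $|x_0-x^*(t_0)|\le\varepsilon$, where $0<\varepsilon\le1$. Then there is a strictly feasible $F$-trajectory $x$ on $[t_0,T]$ with $x(t_0)=x_0$ and*

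$$\|x-x^*\|_{W^{1,1}}\le K\Big(\varepsilon^{\min\{1,\alpha+\beta\}}+\kappa(x^*(t_0))^{\beta-1}\,\varepsilon\Big).\tag{3.1}$$

*In particular, if $\alpha>1-\beta^*$, as is always the case for $\alpha=1$, then $\beta$ can be chosen so that the estimate is linear in $\varepsilon$.*

The next two theorems concern **Q′**.

**Theorem 3.2.** *Assume (SC2) and (A1)–(A5), and let $R>0$ and $0<\beta<\beta^*$. There is $K>0$ such that the following holds for every $t_0\in[0,T[$ and every $F$-trajectory $x^*$ on $[t_0,T]$ with $x^*(t_0)\in B(0,R)$.*

*(i) If $\delta>0$ and $\phi(x^*(t))\ge-\delta(t-t_0)^{1-\beta}$ on $[t_0,T]$, there is a strictly feasible $F$-trajectory $x$ with $x(t_0)=x^*(t_0)$ and $\|x-x^*\|_{W^{1,1}}\le K\delta$.*

*(ii) If $x_0\in\Omega\cap B(0,R)$, $0<\varepsilon\le1$ and*

$$|x_0-x^*(t_0)|+\max_{t\in[t_0,T]}\operatorname{dist}(x^*(t),\Omega)\le\varepsilon,\tag{3.2}$$

*there is a strictly feasible $F$-trajectory $x$ with $x(t_0)=x_0$ and*

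$$\|x-x^*\|_{W^{1,1}}\le K\varepsilon\,\big(\varepsilon+\phi(x_0)\big)^{\beta-1}\le K\varepsilon^\beta.\tag{3.3}$$

**Theorem 3.3.** *Assume (SC1) and (A1)–(A5). For all $R,\sigma>0$ there is $\varepsilon>0$ with the following property. If an $F$-trajectory $x^*$ on $[0,T]$ and a point $x_0\in\Omega\cap B(0,R)$ satisfy (3.2) with $t_0=0$, then there is a strictly feasible $F$-trajectory $x$ with $x(0)=x_0$ and $\|x-x^*\|_{W^{1,1}}\le\sigma$.*

**Remark 3.1.** The inward pointing condition of [13] reads

$$\min_{v\in F(t,z)}\ \max_{\mathbf n\in N_\Omega(z),\,|\mathbf n|=1}\langle\mathbf n,v\rangle\le-\bar\rho<0\qquad\text{for all }t\in[0,T],\ z\in\partial\Omega,\tag{3.4}$$

where $N_\Omega$ is Clarke's normal cone. Under the hypotheses of [13, Theorem 3.1], (SC3) holds with $\alpha=1$. The active gradients $\nabla\phi_i(z)$ belong to $-N_\Omega(z)$, their norms are bounded above and away from zero, and their convex hull contains $\partial\phi(z)$. Hence (A5) holds. The linear bound (3.1) is smaller than $\varepsilon^\gamma$ for any $\gamma<1$ once $\varepsilon$ is small, so Theorem 3.1 contains that result.

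**Remark 3.2.** Let $\Omega$ be any closed set, different from $\emptyset$ and $\mathbb R^n$, that satisfies (3.4). Take the signed distance $\phi=\operatorname{dist}(\cdot,\Omega^c)-\operatorname{dist}(\cdot,\Omega)$. Then (A5) holds with $\rho=\bar\rho$ and $a=b=M$.

Indeed, Clarke's tangent cone at $z\in\partial\Omega$ has nonempty interior. By [20], $\partial\Omega$ is then a Lipschitz graph near $z$, and for $w$ in that interior we have $x+sw\in\Omega$ whenever $x\in\Omega$ is near $z$ and $s\ge0$ is small. Thus $\phi$ is nondecreasing in the direction $w$ near $z$. Since $\partial\Omega$ is a null set, $\partial\phi(z)$ is the convex hull of the limits $p$ of gradients taken off $\partial\Omega$. Each such $p$ is a unit vector with $\langle p,w\rangle\ge0$ for all these $w$, so $-p\in N_\Omega(z)$. The claim follows.

Under (3.4), therefore, Theorem 3.2 applies to every closed convex set, with

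$$\beta^*=\log_2(1+\bar\rho/M),$$

because the signed distance is concave. Likewise Theorem 3.3 applies to every closed semialgebraic set.

All three theorems will be derived from one local construction. We first extend (A5) to a neighborhood of the boundary.

**Lemma 3.4.** *Assume (A1)–(A5), and let $\bar R>0$, $0<\rho'<\rho$, $a'>a$, $b'>b$. There is $r_0\in\,]0,1]$ with the following property. Let $y_0\in B(0,\bar R)$ satisfy $0\le\phi(y_0)\le r_0$, and let $P\doteq\bigcup_{x\in B(y_0,r_0)}\partial\phi(x)$. Then, for all $t$ and all $x\in B(y_0,r_0)$,*

$$\max_{v\in\operatorname{co}F(t,x)}\ \min_{p\in P}\langle p,v\rangle\ge\rho',\qquad-b'\le\langle p,v\rangle\le a'\quad\text{for all }p\in P,\ v\in F(t,x).\tag{3.5}$$

*Proof.* Suppose that for each $k$ the assertion fails for $r_0=1/k$ at a point $y_k$, with corresponding set $P_k$. Along a subsequence $y_k\to z$, and $\phi(z)=0$. Fix $\sigma>0$. For large $k$ we have $P_k\subset\partial\phi(z)+B(0,\sigma)$, and the Hausdorff distance between $F(t,x)$ and $F(t,z)$ is at most $\sigma$ for all $t$ and all $x\in B(y_k,1/k)$. The inequalities of (A5) then hold for $P_k$ and $F(t,x)$ up to an error $\sigma(M+\max_{p\in\partial\phi(z)}|p|)$. For small $\sigma$ this gives (3.5), a contradiction. $\square$

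**Lemma 3.5 (Local Lemma).** *Assume (A1)–(A5), and let $\bar R>0$ and $0<\beta<\beta^*$. There are $\eta,\tau_0,K_*>0$ with the following property.*

*Suppose that (2.1) holds with this $\eta$ at a point $z\in\Omega\cap B(0,\bar R)$, for some $r>0$. Let $y$ be an $F$-trajectory on $[t_0,t_1]$, where $0<t_1-t_0\le\min\{\tau_0,r/(2M)\}$ and $y(t_0)\in\Omega\cap B(0,\bar R)$. Let $\varepsilon>0$ satisfy*

$$|y(t_0)-z|\le\min\{\varepsilon,r/2\},\qquad\phi(y(t))\ge-\varepsilon^\beta(t-t_0)^{1-\beta}\quad\text{whenever }t_0+\varepsilon\le t\le t_1.\tag{3.6}$$

*Then there is a strictly feasible $F$-trajectory $x$ on $[t_0,t_1]$ with $x(t_0)=y(t_0)$ and $\|x-y\|_{W^{1,1}}\le K_*\varepsilon^\beta$.*

*Proof.* **1.** The inequality $\beta<\beta^*$ means that $(1+a/b)^\beta<1+\rho/b$. We can therefore choose $0<\rho'<\rho$, $a'>a$ and $b'>b$ such that

$$c\doteq\rho'+b'-b'\theta^{-\beta}>0,\qquad\text{where }\ \theta\doteq\frac{b'}{a'+b'}.$$

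Let $r_0$ be given by Lemma 3.4, and let $\ell\ge1$ be a Lipschitz constant of $\phi$ on $B(0,\bar R+1)$. Choose $\eta,\sigma,\tau_0\in\,]0,1]$ and $H\ge1$ such that

$$\frac{\eta M}{\theta}+H^{-\beta}+\frac{1+\ell}{H}\le\frac c2,\qquad\ell(4M\sigma+C_0\tau_0)\le\frac c4,\qquad\ell M\tau_0\le r_0.\tag{3.7}$$

After a translation of time we may take $t_0=0$. If $\phi(y(0))>r_0$, then $\phi(y(t))>r_0-\ell Mt\ge0$, and $x=y$ will do. We thus assume $\phi(y(0))\le r_0$, and let $P$ be the set of Lemma 3.4 for $y_0=y(0)$.

**2.** By (3.5) and the measurable selection theorem, there is a measurable $v(t)\in\operatorname{co}F(t,y(t))$ with $\langle p,v(t)\rangle\ge\rho'$ for all $p\in P$. Set $\lambda(0)=1$ and

$$\lambda(t)\doteq\min\big\{1,(H\varepsilon/t)^\beta\big\}\qquad(t>0),$$

and define $\Lambda$ and $\bar y$ by (2.4). The function $\lambda$ is nonincreasing, and $\lambda(\theta s)\le\theta^{-\beta}\lambda(s)$. Hence

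$$\Lambda(\theta t)=\theta\int_0^t\lambda(\theta s)\,ds\le\theta^{1-\beta}\Lambda(t).\tag{3.8}$$

Let $x$ be the trajectory given by Lemma 2.3. Since $t_1\le1$,

$$\|x-y\|_{W^{1,1}}\le(2M+C_0)\frac{H^\beta}{1-\beta}\,\varepsilon^\beta\doteq K_*\varepsilon^\beta .$$

The arcs $x,y,\bar y$ start at $y(0)$ and are $M$-Lipschitz, so they stay in $B(y(0),r_0)$. It remains to show that $\phi(x(t))>0$ for each $t\in\,]0,t_1]$.

**3.** Fix such a $t$, and put

$$\mu\doteq\lambda(\theta t),\qquad\xi\doteq(1-\mu)y(t)+\mu y(0).$$

Then

$$\bar y(t)-\xi=\int_0^t\lambda v\,ds-\int_0^t(\lambda-\mu)\dot y\,ds .$$

We have $\lambda\ge\mu$ on $[0,\theta t]$ and $\lambda\le\mu$ on $[\theta t,t]$. For every $p\in P$, (3.5) therefore gives

$$\begin{aligned}\langle p,\bar y(t)-\xi\rangle&\ge\rho'\Lambda(t)-a'\int_0^{\theta t}(\lambda-\mu)\,ds-b'\int_{\theta t}^t(\mu-\lambda)\,ds\\&=(\rho'+b')\Lambda(t)-(a'+b')\Lambda(\theta t)\\&\ge c\,\Lambda(t).\end{aligned}$$

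The terms containing $\mu$ cancel because $a'\theta=b'(1-\theta)$, and the last line uses (3.8). The segment $[\xi,\bar y(t)]$ lies in $B(y(0),r_0)$, so Lebourg's theorem yields

$$\phi(\bar y(t))\ge\phi(\xi)+c\,\Lambda(t).\tag{3.9}$$

**4.** We claim that

$$\phi(\xi)\ge-\tfrac c2\Lambda(t).\tag{3.10}$$

If $t\le H\varepsilon$, then $\mu=1$ and $\xi=y(0)\in\Omega$, so the claim holds. If $t>H\varepsilon$, the monotonicity of $\lambda$ gives

$$\Lambda(t)\ge t\lambda(t)=H^\beta\varepsilon^\beta t^{1-\beta}\ge H\varepsilon,\qquad\Lambda(t)\ge\Lambda(\theta t)\ge\theta t\mu .$$

Moreover $|y(t)-z|\le\min\{Mt+\varepsilon,r\}$, and $\xi$ is within $\varepsilon$ of $(1-\mu)y(t)+\mu z$. Using (2.1), (3.6) and $\phi(z)\ge0$, we obtain

$$\begin{aligned}\phi(\xi)&\ge(1-\mu)\phi(y(t))-\eta\mu(Mt+\varepsilon)-\ell\varepsilon\\&\ge-\Big(H^{-\beta}+\frac{\eta M}{\theta}+\frac{1+\ell}{H}\Big)\Lambda(t).\end{aligned}$$

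By (3.7) this proves (3.10).

**5.** Lemma 2.3 and (3.7) give $\ell|x(t)-\bar y(t)|\le\frac c4\Lambda(t)$. Together with (3.9) and (3.10), this shows that $\phi(x(t))\ge\frac c4\Lambda(t)>0$. $\square$

In the remaining proofs $\bar R\doteq R+MT$, so trajectories starting in $B(0,R)$ stay in $B(0,\bar R)$. The constants $\eta,\tau_0,K_*,\ell$ are those of Lemma 3.5 and its proof.

*Proof of Theorem 3.2.* **1.** To prove (i), take $r$ from (SC2) for $\eta$ and $Z=\Omega\cap B(0,\bar R)$. Set

$$h\doteq\tfrac12\min\{\tau_0,r/(2M)\},\qquad t_j\doteq\min\{t_0+jh,T\}.$$

Starting with $y_0=x^*$ and $K_0=0$, we construct $F$-trajectories $y_j$ on $[t_0,T]$ such that

- $y_j(t_0)=x^*(t_0)$ and $\|y_j-x^*\|_{W^{1,1}}\le K_j\delta$, with $K_j$ independent of $t_0$, $x^*$ and $\delta$;
- for $j\ge1$, $y_j$ is strictly feasible on $[t_0,t_{j+1}]$.

Suppose that $y_j$ has been constructed and $t_j<T$. We claim that

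$$\phi(y_j(t))\ge-\delta_j(t-t_j)^{1-\beta}\quad\text{on }[t_j,T],\tag{3.11}$$

where $\delta_0\doteq\delta$ and $\delta_j\doteq h^{\beta-1}(T^{1-\beta}+\ell K_j)\delta$ for $j\ge1$. For $j=0$ this is the hypothesis. For $j\ge1$ the left side is nonnegative on $[t_j,t_{j+1}]$. For $t>t_{j+1}$ we have $t-t_j\ge h$ and $\phi(y_j(t))\ge-(T^{1-\beta}+\ell K_j)\delta$. This proves (3.11).

Apply Lemma 3.5 to $y_j$ on $[t_j,t_{j+2}]$, with $z=y_j(t_j)$ and $\varepsilon=\delta_j^{1/\beta}$. Let $y_{j+1}$ equal $y_j$ on $[t_0,t_j]$ and the resulting trajectory on $[t_j,t_{j+2}]$, and extend it by (2.3). Then $y_{j+1}$ is strictly feasible on $[t_0,t_{j+2}]$, and

$$\|y_{j+1}-y_j\|_{W^{1,1}}\le e^{LT}K_*\delta_j .$$

This completes the induction step. After at most $\lceil T/h\rceil$ steps we obtain (i).

**2.** To prove (ii), use Theorem 2.2 to find an $F$-trajectory $y$ with $y(t_0)=x_0$ and $\|y-x^*\|_{W^{1,1}}\le e^{LT}\varepsilon$. Suppose that $u\doteq-\phi(y(t))>0$ at some time $t$. Then

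$$u\le C_1\varepsilon,\quad\text{where }C_1\doteq\ell(1+e^{LT}),\qquad\text{and}\qquad u+\phi(x_0)\le\ell M(t-t_0).$$

The function $u\mapsto u(u+\phi(x_0))^{\beta-1}$ is increasing and $C_1\ge1$, so

$$\frac{u}{(t-t_0)^{1-\beta}}\le(\ell M)^{1-\beta}\,u\,(u+\phi(x_0))^{\beta-1}\le(\ell M)^{1-\beta}C_1\,\varepsilon\,(\varepsilon+\phi(x_0))^{\beta-1}\doteq\delta .$$

Apply (i) to $y$ with this $\delta$. Since $\varepsilon+\phi(x_0)$ is bounded above in terms of $R$ and $\phi$, the additional term $e^{LT}\varepsilon$ is also at most a constant times $\delta$. This gives (3.3). $\square$

*Proof of Theorem 3.1.* **1.** Translate time so that $t_0=0$. Write

$$z=x^*(0),\qquad d=x_0-z,\qquad\kappa=\kappa(z),\qquad\gamma=\min\{1,\alpha+\beta\}.$$

Enlarge $\ell$ so that every $\phi_i$ is $\ell$-Lipschitz on $B(0,\bar R+1)$. The letter $C$ denotes constants that depend only on the data, $R$ and $\beta$.

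If $\varepsilon\ge\kappa/(2\ell)$, then $\varepsilon^\beta\le C\kappa^{\beta-1}\varepsilon$, and (3.1) follows from (3.3). We thus assume $\varepsilon<\kappa/(2\ell)$. Theorem 2.2 gives an $F$-trajectory $y$ from $x_0$ such that

$$\|y-x^*\|_{W^{1,1}}\le e^{LT}\varepsilon,\qquad|y(t)-x^*(t)-d|\le(e^{Lt}-1)|d|\le C\varepsilon t.\tag{3.12}$$

**2.** Suppose that $\phi_i(z)>0$. Then $\phi_i(x_0)\ge\kappa/2$, so $\phi_i(y(t))\ge0$ for $t\le\kappa/(2\ell M)$. Since $x^*$ is feasible, we also have $\phi_i(y(t))\ge-\ell e^{LT}\varepsilon$ at all times. Hence, for all $t$,

$$\phi_i(y(t))\ge-C\kappa^{\beta-1}\varepsilon\,t^{1-\beta}.\tag{3.13}$$

**3.** Suppose that $\phi_i(z)=0$. Put $w=x^*(t)-z$, so that $|w|\le Mt$, and consider

$$\begin{aligned}\Delta&\doteq\phi_i(z+w+d)-\phi_i(z+w)-\phi_i(z+d)+\phi_i(z)\\&=\int_0^1\big\langle\nabla\phi_i(z+w+sd)-\nabla\phi_i(z+sd),\,d\big\rangle\,ds .\end{aligned}$$

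This formula, together with the one obtained by exchanging $w$ and $d$, gives

$$|\Delta|\le C\min\{\varepsilon t^\alpha,\varepsilon^\alpha t\}\le C\varepsilon^\gamma t^{1+\alpha-\gamma}\le C\varepsilon^\gamma t^{1-\beta}.$$

The second inequality uses $\alpha\le\gamma\le1$, and the third uses $\gamma\le\alpha+\beta$ and $t\le T$. Both $z+w$ and $z+d$ belong to $\Omega$, so $\phi_i(x^*(t)+d)\ge\Delta$. By (3.12),

$$\phi_i(y(t))\ge\Delta-C\varepsilon t\ge-C\varepsilon^\gamma t^{1-\beta}.\tag{3.14}$$

**4.** By (3.13) and (3.14), Theorem 3.2(i) applies to $y$ with $\delta=C(\varepsilon^\gamma+\kappa^{\beta-1}\varepsilon)$. Combining its conclusion with (3.12), we obtain (3.1). $\square$

Under (SC1), the length of the interval in the Local Lemma depends on $z$ and need not be bounded below. It does not depend on the required accuracy, however, and this suffices for a continuation argument.

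*Proof of Theorem 3.3.* **1.** Fix any $\beta\in\,]0,\beta^*[$, and suppose that the statement fails for some $R$ and $\sigma$. By Theorem 2.2 there are then $F$-trajectories $y_k$ on $[0,T]$ with

$$y_k(0)\in\Omega\cap B(0,R),\qquad\max_t\operatorname{dist}(y_k(t),\Omega)\to0,$$

such that no strictly feasible trajectory from $y_k(0)$ lies within $\sigma/2$ of $y_k$ in $W^{1,1}$. Along a subsequence, $y_k$ converges uniformly to an $M$-Lipschitz arc $y_\infty$ with values in $\Omega\cap B(0,\bar R)$.

Let $m_k(s)\in[0,\infty]$ be the infimum of $\|x-y_k\|_{W^{1,1}([0,T])}$ over all $F$-trajectories $x$ on $[0,T]$ that start at $y_k(0)$ and are strictly feasible on $[0,s]$. Call $s$ *good* if $m_k(s)\to0$. Each $m_k$ is nondecreasing, $0$ is good, and $T$ is not.

Let $\bar s$ be the supremum of the good times, and let $z=y_\infty(\bar s)$. We will find $\tau>0$ such that $s_1\doteq\min\{T,\bar s+\tau/2\}$ is good. This is a contradiction, because either $s_1>\bar s$ or $s_1=T$.

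**2.** If $\phi(z)>0$, choose $\tau$ so that $\phi(y_\infty(t))>0$ whenever $|t-\bar s|\le\tau$. If $\phi(z)=0$, take $r$ from (SC1) for $z$ and $\eta$, and set $\tau=\min\{\tau_0,r/(2M)\}$.

Let $0<h\le\tau/2$. The time $s_0\doteq\max\{0,\bar s-h\}$ is good. So, for large $k$, there are trajectories $x_k$ from $y_k(0)$, strictly feasible on $[0,s_0]$, with $\|x_k-y_k\|_{W^{1,1}([0,T])}\to0$. In particular $x_k\to y_\infty$ uniformly.

If $\phi(z)>0$, then $x_k$ is strictly feasible on $[0,s_1]$ for large $k$. Hence $s_1$ is good.

**3.** If $\phi(z)=0$, put $\varepsilon=2Mh\le r/2$. For large $k$ we have $|x_k(s_0)-z|\le\varepsilon$, and $\phi(x_k(t))\ge-\varepsilon$ for all $t$. Since $\varepsilon\le\varepsilon^\beta(t-s_0)^{1-\beta}$ for $t\ge s_0+\varepsilon$, Lemma 3.5 applies to $x_k$ on $[s_0,s_1]$. Together with (2.3) it gives

$$\limsup_{k\to\infty}m_k(s_1)\le e^{LT}K_*(2Mh)^\beta .$$

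The time $s_1$ does not depend on $h$. Letting $h\to0$ shows that $s_1$ is good. $\square$

## 4. Optimality of the exponents

The examples of this section have $T=1$, a convex set $\Omega$, and a convex valued $F$ that does not depend on $x$. The lower bounds hold already in $\mathbf L^\infty$. When $a=\rho$ we have $\beta^*=1$, and no exponent above $1$ is possible, so we assume $a>\rho$.

**Theorem 4.1.** *Let $a>\rho>0$ and $b>0$.*

*(i) Let $0<\alpha<1$ and $\gamma>\alpha+\beta^*$. In some dimension there are data satisfying (SC3), with linearly independent gradients, and (A1)–(A5), with these constants, for which the following holds. There are a feasible trajectory $x^*$ on $[0,1]$ and points $x_j\in\operatorname{Int}\Omega$, with $0<|x_j-x^*(0)|\to0$, such that*

$$\frac{\inf\{\|x-x^*\|_{\mathbf L^\infty}\mid x\text{ feasible},\ x(0)=x_j\}}{|x_j-x^*(0)|^\gamma}\longrightarrow\infty .$$

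*(ii) Let $\beta^*<\beta\le1$. For some $N$ there is $F$ satisfying (A1)–(A5) with these constants, for $\Omega=\mathbb R^N_+$ and $\phi(x)=\min_ix_i$, such that neither (3.1) nor (3.3) holds with a constant $K$ independent of $t_0$, $x^*$, $x_0$ and $\varepsilon$.*

Both parts use the same self-similar trajectory. Let $N\ge2$ be so large that

$$m\doteq(N-1)(a-\rho)-(b+\rho)>0 .$$

Define $q,\zeta>0$ and $\beta_N$ by

$$\sum_{j=1}^{N-1}q^{-j}=\frac ba,\qquad\sum_{j=1}^{N-1}\zeta^{-j}=\frac{b+\rho}{a-\rho},\qquad\zeta=q^{1-\beta_N}.\tag{4.1}$$

Since $b/a<(b+\rho)/(a-\rho)<N-1$, we have $1<\zeta<q$ and $0<\beta_N<1$. As $N\to\infty$, $q\to(a+b)/b$ and $\zeta\to(a+b)/(b+\rho)$. Hence

$$\lim_{N\to\infty}\beta_N=\beta^*.\tag{4.2}$$

Indices of coordinates in $\mathbb R^N$ are read modulo $N$, and $\mathbf 1\doteq(1,\dots,1)$. For integers $k\le0$ let $J_k\doteq\,]q^{k-1},q^k]$. Define

$$u_i(t)\doteq\begin{cases}-b&\text{if }t\in J_k\text{ with }k\equiv i,\\ \ \ a&\text{otherwise,}\end{cases}\qquad y(t)\doteq\int_0^tu\,ds .$$

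By the first equation in (4.1), $u_k$ has integral zero over $[q^{k-N},q^k]$. On this interval $y_k$ first increases and then decreases. It follows that

$$y(t)\in\mathbb R^N_+\ \text{ for all }t\in[0,1],\qquad y_k(q^k)=0\ \text{ for all }k\le0.\tag{4.3}$$

The next lemma shows that a correction made for one face forces growing corrections for the following ones.

**Lemma 4.2.** *Let $\lambda:[0,1]\to[0,1]$ be measurable, and let $d(t)\doteq\int_0^t\lambda\,(\rho\mathbf 1-u)\,ds$. Let $h=q^{k_0}$, with an integer $k_0\le-N$, and let $\sigma>0$. Suppose that*

$$d_k(q^k)\ge\sigma\quad\text{for }k_0<k<k_0+N,\qquad d_k(q^k)\ge0\quad\text{for }k_0+N\le k\le0 .$$

*Then*

$$\sqrt N\,|d(1)|\ge-\sum_{i=1}^Nd_i(1)\ge\frac{m\,\zeta^{-N}}{b+\rho}\,\sigma\,h^{\beta_N-1}.$$

*Proof.* Put $S_k\doteq\sum_{j\ge0}\int_{J_{k-jN}}\lambda\,ds\ge0$. By the definition of $u$,

$$d_k(q^k)=(b+\rho)S_k-(a-\rho)\sum_{j=1}^{N-1}S_{k-j}.\tag{4.4}$$

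We claim that $(b+\rho)S_k\ge\sigma\zeta^{k-k_0-N}$ for $k_0<k\le0$. For $k<k_0+N$ this holds because (4.4) gives $(b+\rho)S_k\ge\sigma$. For larger $k$ it follows by induction from (4.4) and the second equation in (4.1).

Finally $\sum_i(\rho-u_i)=-m$ a.e., so $-\sum_id_i(1)=m\int_0^1\lambda\,ds\ge mS_0$. Since $\zeta^{-k_0}=h^{\beta_N-1}$, the lemma follows. $\square$

*Proof of Theorem 4.1.* Throughout, $h=q^{k_0}$ with $k_0\le-N$, and $c,C$ denote positive constants independent of $h$.

**1.** Let $0<\nu<\rho/8$. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(s)=\nu(1+\alpha)\min\{s,2\}^\alpha$ for $s\ge0$. Then $\psi\in\mathcal C^{1,\alpha}_{loc}$ and $|\psi'|\le4\nu$. For $x=(w,s)\in\mathbb R^N\times\mathbb R$ set

$$\phi_i(w,s)\doteq w_i-\psi(s)\qquad(i=1,\dots,N),$$

$$F(t)\doteq\Big\{\big((1-\lambda)u(t)+\lambda\rho\mathbf 1+\psi'(t)\mathbf 1,\ 1\big)\ \Big|\ \lambda\in[0,1]\Big\}.$$

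The set $\Omega$ is convex, and the gradients $\nabla\phi_i$ are linearly independent. The scalar product of $\nabla\phi_i(w,s)$ with the displayed velocity is

$$(1-\lambda)u_i(t)+\lambda\rho+\psi'(t)-\psi'(s).$$

Hence (A1)–(A5) hold, with constants $(\rho-8\nu,\,a+8\nu,\,b+8\nu)$. By (4.3), the trajectory

$$x^*(t)\doteq\big(y(t)+\psi(t)\mathbf 1,\ t\big)$$

is feasible, and $x^*(0)=0$.

**2.** Define

$$\sigma\doteq\nu(2^\alpha-1)h^{1+\alpha},\qquad x^h\doteq\big((\psi(h)+\sigma)\mathbf 1,\ h\big)\in\operatorname{Int}\Omega .$$

Then $h\le|x^h|\le Ch$. Every trajectory from $x^h$ has the form $x(t)=x^h+x^*(t)+(d(t),0)$, with $d$ as in Lemma 4.2. Therefore

$$\phi_i(x(t))=y_i(t)+d_i(t)+\sigma-\big[\psi(t+h)-\psi(t)-\psi(h)\big].$$

By convexity the bracket is nondecreasing in $t$, and it equals $2\sigma$ at $t=h$. If $x$ is feasible, (4.3) thus gives $d_k(q^k)\ge\sigma$ for all $k_0<k\le0$. By Lemma 4.2,

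$$2\|x-x^*\|_{\mathbf L^\infty}\ge|d(1)|\ge c\,h^{\alpha+\beta_N}.\tag{4.5}$$

To obtain the prescribed constants in (A5), perform the whole construction with $(\rho+8\nu,\,a-8\nu,\,b-8\nu)$ in place of $(\rho,a,b)$. By the continuity of (1.2) and by (4.2), we have $\alpha+\beta_N<\gamma$ if $\nu$ is small and $N$ is large. Letting $h\to0$ in (4.5) proves (i).

**3.** For (ii), choose $N$ with $\beta_N<\beta$. Take $\Omega=\mathbb R^N_+$ and $F(t)=\operatorname{co}\{u(t),\rho\mathbf 1\}$, so that (SC3) holds with $\alpha=1$ and (A5) holds with $(\rho,a,b)$. Let

$$t_0=h,\qquad x^*=y|_{[h,1]},\qquad x_0=0,\qquad\varepsilon=|y(h)|\le Ch .$$

Every trajectory with $x(h)=0$ has the form $x(t)=y(t)-y(h)+d(t)$, where $\lambda=0$ on $[0,h]$. Feasibility gives $d_k(q^k)\ge y_k(h)\ge0$ for $k_0<k\le0$. If $k\not\equiv k_0$, then $y_k$ has slope $a$ on $J_{k_0}$, so

$$y_k(h)\ge\sigma\doteq a(1-q^{-1})h.$$

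Lemma 4.2 now yields $\|x-x^*\|_{\mathbf L^\infty}\ge c\,h^{\beta_N}$. On the other hand $\kappa(y(h))\ge\min\{1,\sigma\}$, so the right sides of (3.1) and (3.3) are at most $CKh^\beta$. Letting $h\to0$ proves (ii). $\square$

**Remark 4.1.** Take $N=2$, $a=2$ and $b=1$ in steps 1 and 2. Then $q=2$ and $\zeta=(2-\rho)/(1+\rho)$, so $\beta_2\to0$ as $\rho\to0$. By (4.5), already in $\mathbb R^3$ no exponent larger than $\alpha$ is valid in **Q** for all data with $\mathcal C^{1,\alpha}$ constraints. Thus $\alpha=1$ is the only case in which the linear estimate holds regardless of the constants in (A5).

## 5. Regularity of the value function with state constraints

Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz. Let $\mathcal L(t,x,v)$ be bounded, measurable in $t$, and Lipschitz in $(x,v)$ uniformly in $t$. The value function of the corresponding Bolza problem is

$$V(t_0,x_0)\doteq\inf\Big\{g(x(T))+\int_{t_0}^T\mathcal L(t,x(t),\dot x(t))\,dt\ \Big|\ x\text{ feasible},\ x(t_0)=x_0\Big\}.$$

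Because our estimates control velocities, no convexity of $F$ or $\mathcal L$ is needed.

**Corollary 5.1.** *Assume (SC2) and (A1)–(A5), and let $R>0$ and $0<\beta<\beta^*$. There is $K>0$ such that, for all $t,t'\in[0,T]$ and all distinct $x,x'\in\Omega\cap B(0,R)$,*

$$V(t,x)-V(t,x')\le K|x-x'|\big(|x-x'|+\phi(x)\big)^{\beta-1},\qquad|V(t,x)-V(t',x)|\le K|t-t'|^\beta .$$

*In particular, $V$ is $\beta$-Hölder continuous on bounded subsets of $[0,T]\times\Omega$.*

*Proof.* Every trajectory $y$ with $y(t_0)\in\Omega\cap B(0,R)$ satisfies $\phi(y(s))\ge-\ell MT^\beta(s-t_0)^{1-\beta}$. By Theorem 3.2(i), a feasible trajectory therefore starts from every point of $[0,T[\,\times\Omega$. So $V$ is finite, and it is bounded on bounded sets.

The first inequality is clear if $t=T$ or $|x-x'|>1$. Otherwise apply (3.3), with $\varepsilon=|x-x'|$ and $x_0=x$, to an arbitrary feasible trajectory from $(t,x')$. The cost is Lipschitz for the $W^{1,1}$ norm, so the inequality follows on taking the infimum.

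For $t<t'$, the dynamic programming principle expresses $V(t,x)$ as the infimum of

$$\int_t^{t'}\mathcal L(s,y,\dot y)\,ds+V(t',y(t'))$$

over feasible trajectories $y$ from $(t,x)$. The integral is $\mathcal O(t'-t)$, and $|y(t')-x|\le M(t'-t)$. The second inequality thus follows from the first, applied in $B(0,R+MT)$. $\square$

**Remark 5.1.** Here too $\beta^*$ cannot be raised uniformly in the dimension. In the example of Theorem 4.1(i), take $\mathcal L=0$ and $g(w,s)=-\sum_iw_i$. Then $V(0,0)\le g(x^*(1))$, and Lemma 4.2 gives

$$V(0,x^h)-V(0,0)\ge c\,h^{\alpha+\beta_N}-Ch^{1+\alpha}.$$

Hence $V(0,\cdot)$ is not Hölder continuous at the origin with any exponent above $\alpha+\beta_N$, and this number can be made arbitrarily close to $\beta^*$.
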